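# When Does One Trajectory Determine the Memory Kernel of a Generalized Langevin Equation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the memory kernel of a forced generalized Langevin equation with nondegenerate colored noise can be learned from a single trajectory. If no component of the force is affine, a linear regression recovers both the kernel and the law of the noise. This holds in any dimension, and needs neither the fluctuation-dissipation relation nor stationarity or ergodicity of the solution. For smooth, exponentially decaying memory, a trajectory of length $T$ gives an error $O(T^{-\alpha})$ for every $\alpha<1/2$. Linear friction behaves differently. For the scalar force $-\mu v$, even under the fluctuation-dissipation relation, the kernel $\gamma$ is determined if and only if $z+\widehat\gamma(z)=\mu$ has no root with positive real part. We classify the indistinguishable kernels by finite Blaschke products. Ensemble data are thus indispensable only for certain linear forces.

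## 1. Introduction

The generalized Langevin equation (GLE) of Mori [Mor65] and Zwanzig [Zwa61] replaces the unresolved variables of a large system by a friction with memory and a correlated noise. The memory kernel usually has to be learned, from correlation functions [LBL16] or by fitting a Markovian embedding [VGM+22]. Lang and Lu [LL24] gave a guarantee for the first route: their Sobolev loss is coercive in an exponentially weighted space $L^2(\rho)$, so errors in the correlation functions control the error in the kernel. However, under a double-well force or a periodic drift, longer trajectories barely improved their estimate. They concluded that an ensemble of independent trajectories is then necessary.

Other work points in the same direction. Netz [Net23] showed that a stationary scalar linear GLE out of equilibrium has the same law as an equilibrium GLE with another kernel; see also [Han25]. The known remedies use more than one passive record. They restart the system [Net23] or measure its response to a perturbation [MTS+07, Jun26]. We ask when this extra information is actually needed.

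Our main result, Theorem 4.10, answers this question for the model of [LL24]. It covers every confining force $F$ and all smooth, exponentially decaying kernels with $\gamma'(0)<0$ and positive spectral density.

- If $F$ is not affine, one trajectory always suffices, and a least squares estimator converges at nearly the parametric rate.
- If $F$ is affine with slope $-\mu$, one trajectory suffices exactly when $z+\widehat\gamma(z)=\mu$ has no root in the open right half-plane. Otherwise a continuum of kernels produces mutually absolutely continuous laws on the whole time axis.

For example, when $\mu=2$, no procedure can reliably tell $4e^{-t}$ from $e^{-t}(3\cos t-\sin t)$, even from an infinite noiseless trajectory.

The positive part is more general. It includes matrix-valued and power-law kernels, forces acting on the position, and noise unrelated to the kernel. Its only requirement on the dynamics is a mean-square bound that can be read from the data. In that generality our condition on the force is also necessary.

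Several ideas come from earlier work. It is a classical principle of system identification that nonlinear feedback can make a closed-loop experiment informative [GLS77; Lju99, §13.4]. Long autoregressions are a standard treatment of colored noise [LW92], and finite-sample closed-loop bounds exist in discrete time under excitation hypotheses [SZN+24]. Here we prove the excitation, quantitatively and in continuous time, from non-affinity alone. We use the small-ball method [Men15, SMT+18] and the method of mixtures [PKL04]. For linear friction we borrow the reflection coefficient and sum rule of Bode and Fano [Fan50]. To our knowledge, their role in the identifiability of memory kernels is new.

Section 2 contains the preliminaries and Section 3 the algorithm. Section 4 proves the identifiability results, Section 5 gives examples, and Section 6 concludes. Appendix A treats the power-law kernel of [LL24].

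## 2. Preliminary

### 2.1 Generalized Langevin equations

Write $(f*g)(t)=\int_0^tf(t-s)g(s)\,ds$. We consider, in $\mathbb R^d$ and with unit mass,
$$v'=F(q)+G(t)-\gamma*v+R(t),\qquad v=q^{(m-1)},\qquad m\in\{1,2\}.\tag{2.1}$$
The force acts on the velocity if $m=1$ and on the position if $m=2$. The force $F\in C^1$ and the continuous drift $G$ are known. The noise $R$ is a centered stationary Gaussian process with continuous paths. It is independent of the initial state $\mathbf q_0=(q(0),v(0))$, whose law is fixed. We consider solutions that exist for all time, and set
$$y:=v'-F(q)-G=R-\gamma*v,\qquad \mathcal I_T:=\frac1T\int_0^{T+1}\big(|q|^2+|v|^2+|v'|^2+|y|^2\big)dt .$$
Both are functions of the trajectory.

We say that *one trajectory determines $\gamma$* within a class of models if some measurable set of paths has probability one under the given model, and probability zero under every model in the class with a different kernel.

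The *scalar model*, which is the one in [LL24], has $d=m=1$ and the fluctuation-dissipation relation
$$\langle R(t)R(s)\rangle=\beta^{-1}\gamma(|t-s|)\tag{2.2}$$
with $\beta$ fixed. We call its force *confining with exponent $p\ge1$* if, for some $c_F,C_F>0$,
$$vF(v)\le |v|(C_F-c_F|v|^p),\qquad |F(v)|\le C_F(1+|v|^p).$$

**Lemma 2.1.** *In the scalar model, let $F$ be confining, $G$ bounded and $\gamma$ integrable. Almost surely the solution is global and $\sup_{T\ge1}\mathcal I_T<\infty$. If $p>1$, then for all integers $N\ge2$, with $C$ independent of $N$,*
$$\limsup_{T\to\infty}\Big(\frac1T\int_0^T|v|^{pN}dt\Big)^{1/N}\le C\sqrt N.\tag{2.3}$$

*Proof.* Multiply (2.1) by $|v|^{j-1}v$, where $j=p(N-1)$, and integrate. If $p>1$, the memory term is at most
$$\|\gamma\|_1\int_0^T|v|^{j+1}\le\int_0^T|v|^j\big(\tfrac{c_F}{2}|v|^p+C\big).$$
If $p=1$, take $N=2$. The memory term then has the favorable sign, because $\gamma$ is positive definite. Since $|v|^jw\le\frac{c_F}4|v|^{pN}+(4/c_F)^{N-1}w^N$ for $w\ge0$, both cases give
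$$\frac{|v(T)|^{j+1}}{j+1}+\frac{c_F}4\int_0^T|v|^{pN}\le\frac{|v(0)|^{j+1}}{j+1}+\Big(\frac4{c_F}\Big)^{N-1}\int_0^T(C+|R|)^N .$$
This excludes blow-up. The process $R$ has a spectral density and is therefore ergodic, so (2.3) follows. The case $N=2$ bounds the mean squares of $v$ and $F(v)$, and hence those of $y$ and $v'$. ∎

### 2.2 Volterra equations and ensemble data

Ensemble methods for the scalar model rest on the identity
$$\langle y(t)v(0)\rangle=-\int_0^t\gamma(t-s)\langle v(s)v(0)\rangle\,ds .\tag{2.4}$$
It holds because $R$ is independent of $v(0)$, and in general it does not survive averaging over the time origin. At $t=0$ the averaged identity would say that the mean power $vy$ exchanged with the bath is zero. For $F=-\mu v$ and $G=0$, that power is $\mu$ times the mean of $v^2$. Time averages in (2.4) can therefore carry a bias that no trajectory length removes, and we need a different identity.

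### 2.3 Laplace transform and whitening

Let $\widehat f(z)=\int_0^\infty e^{-zt}f(t)\,dt$. As in [LL24], errors are measured in $L^2(\rho)$, where $d\rho=e^{-2\omega t}dt$ and $\omega>0$.

For $r>0$, let $\mathcal S_r$ be the smooth functions on $[0,\infty)$ whose derivatives of all orders $k\ge0$ are integrable against $(1+t)^r$. Let $\mathcal S_{\exp}$ be those with $|f^{(k)}(t)|\le C_ke^{-\epsilon t}$ for some $\epsilon>0$ and all $k$. The kernel classes $\mathcal K_r\subset\mathcal S_r$ and $\mathcal K\subset\mathcal S_{\exp}$ are defined by the two conditions
$$\gamma'(0)<0,\qquad S(\xi):=2\operatorname{Re}\widehat\gamma(i\xi)>0\quad(\xi\in\mathbb R).$$
Finite positive sums of decaying exponentials lie in $\mathcal K$. The power law $(1+t)^{-s}$ lies in $\mathcal K_r$ for $r<s-1$.

**Lemma 2.2.** *A function is the transform of some $f\in\mathcal S_{\exp}$ if and only if it is analytic in a half-plane $\operatorname{Re}z>-\epsilon$ and has there an asymptotic expansion $\sum_{j\ge1}f_jz^{-j}$ to all orders as $|z|\to\infty$. In that case $f_j=f^{(j-1)}(0)$.*

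*Proof.* One direction is integration by parts. For the other, take $\epsilon<1$ and subtract a combination of the functions $(z+1)^{-j}$ so that the remainder is $O(|z|^{-k-2})$. Inverting the remainder along $\operatorname{Re}z=-\epsilon/2$ bounds $k$ derivatives by $C_ke^{-\epsilon t/2}$. ∎

We call the pair $(\gamma,R)$ the *bath*. Our general hypothesis on it does not involve (2.2).

**Assumption 1.** The matrix kernel $\gamma$ is $C^1$, and $\gamma,\gamma'$ are bounded and integrable. The noise is the stationary solution of
$$dR=-\Big(a_*R(t)+\int_0^\infty b_*(s)R(t-s)\,ds\Big)dt+\sigma\,dW .\tag{2.5}$$
Here $W$ is a two-sided Brownian motion, $\sigma$ is invertible, and $b_*$ is continuous, bounded and integrable. The matrix $P(z):=z+a_*+\widehat b_*(z)$ is invertible for $\operatorname{Re}z\ge0$.

By the Paley–Wiener theorem [GLS90, Theorem 3.3.5], the last condition means that $P^{-1}=\widehat\varrho$ with $\varrho,\varrho'$ integrable. Then $R(t)=\int_{-\infty}^t\varrho(t-s)\sigma\,dW(s)$. Its spectral density is $P^{-1}\sigma\sigma^\top (P^{-1})^*$, so $R(0)$ is nondegenerate. Let $\mathcal F_t$ be generated by $\mathbf q_0$ and $W|_{(-\infty,t]}$.

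**Lemma 2.3.** *If $\gamma\in\mathcal K_r$ and (2.2) holds, then Assumption 1 holds in law, with $b_*\in\mathcal S_r$ and $\sigma^2=-2\gamma'(0)/\beta$.*

*Proof.* Let $\mathcal B$ be the convolution algebra of functions $g$ on $\mathbb R$ such that $g(\pm\,\cdot)|_{(0,\infty)}\in\mathcal S_r$. Write $\widehat g$ also for the Fourier transform. Suppose $\varphi$ is analytic near the closure of the range of $\widehat g$, and $\varphi(0)=0$. We claim that $\varphi(\widehat g)$ is the transform of an element of $\mathcal B$.

Write $\varphi(x)=\pi_N(x)+x^N\varphi_N(x)$, with $\pi_N$ a polynomial. By the Wiener–Lévy theorem in $L^1((1+|t|)^rdt)$, the function $\varphi_N(\widehat g)$ is a constant plus the transform of an element of that space. Since $g'$ is such an element plus a point mass, $g^{*N}$ has $N-1$ derivatives in that space. The polynomial part comes from $\mathcal B$, and $N$ is arbitrary. This proves the claim.

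Integration by parts gives
$$(1+\xi^2)S(\xi)=-2\gamma'(0)+2\operatorname{Re}\widehat{(\gamma-\gamma'')}(i\xi)=-2\gamma'(0)\,(1+\widehat g),$$
where $g\in\mathcal B$ is even and $1+\widehat g>0$. By the claim, $\log(1+\widehat g)=2\operatorname{Re}\widehat l$ for a real $l\in\mathcal S_r$. By the claim and the exponential series, $e^{-\widehat l}=1+\widehat k$ with $k\in\mathcal S_r$. Put
$$P(z)=(z+1)e^{-\widehat l(z)}=z+1+k(0)+\widehat{(k+k')}(z).$$
This function has no zero in $\operatorname{Re}z\ge0$, and $\sigma^2/|P(i\xi)|^2=S(\xi)/\beta$. ∎

## 3. Proposed Method

### 3.1 Observation data

We observe one trajectory on $[0,T+1]$, through approximations $v_\varepsilon,y_\varepsilon$ with
$$\frac1T\int_0^{T+1}\big(|v_\varepsilon-v|^2+|y_\varepsilon-y|^2\big)dt\le\varepsilon^2 .\tag{3.1}$$
They may be obtained in any way, for instance by smoothing noisy samples. Exact observation is the case $\varepsilon=0$. We write $\|f\|_T^2=\frac1T\int_0^T|f|^2dt$, with inner product $\langle\cdot,\cdot\rangle_T$.

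### 3.2 A regression identity

For $\Theta=(a,b,c,e)$, where $a,c$ are matrices and $b,e$ are matrix functions, define
$$X_\Theta=ay+b*y+cv+e*v.$$
We write $X_\Theta[q]$ to show the dependence on a path $q\in C^m$. Let $\Theta_*=(a_*,b_*,c_*,e_*)$, where
$$c_*=\gamma(0),\qquad e_*=\gamma'+a_*\gamma+b_**\gamma .\tag{3.2}$$
Substituting $R=y+\gamma*v$ for $t\geq 0$ in (2.5) gives
$$dy=-(X_{\Theta_*}+\zeta)\,dt+\sigma\,dW,\qquad\zeta(t)=\int_t^\infty b_*(s)R(t-s)\,ds .\tag{3.3}$$
This identity is linear in $\Theta_*$ and holds along the trajectory itself. The transient $\zeta$ is $\mathcal F_0$-measurable.

For continuous $w$ with $w(0)=0$, consider the system
$$q^{(m)}=F(q)+G+y,\qquad y(t)=y_0-\int_0^tX_{\Theta_*}+w(t).$$
It is a locally Lipschitz Volterra system, so it has a unique maximal solution $q=\Phi(\mathbf q_0,y_0,w)$. The map $\Phi$ is measurable and nonanticipating. By (3.3),
$$q=\Phi\Big(\mathbf q_0,\,R(0),\,\sigma W-\int_0^\cdot\zeta\Big).\tag{3.4}$$

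### 3.3 Loss function

Fix integers $n,L\ge1$. Let $\mathcal H$ be the space of $\Theta$ for which $b$ and $e$ vanish outside $[0,L]$ and are polynomials of degree at most $n$ on each cell $(j,j+1)$. For $0<\Delta\le1$, let $D_\Delta f=(f(\cdot+\Delta)-f)/\Delta$. Our loss is
$$\mathcal E(\Theta)=\|D_\Delta y_\varepsilon+X^\varepsilon_\Theta\|_T^2,$$
where $X^\varepsilon_\Theta$ is computed from $y_\varepsilon$ and $v_\varepsilon$.

> **Algorithm 1.** *Input:* $v_\varepsilon,y_\varepsilon$ on $[0,T+1]$. *Output:* estimated kernel $\theta_T$.
>
> 1. Find a minimizer $\Theta_T=(a,b,c,e)$ of $\mathcal E$ over $\mathcal H$ by linear least squares.
> 2. Solve $\theta_T'+a\theta_T+b*\theta_T=e$ with $\theta_T(0)=c$.

For the analysis we need a norm on $\mathcal H$. For a single row $\vartheta=(a,b,c,e)$, put
$$\|\vartheta\|=\max\{|a|,\ \|b\|_\infty,\ |c|,\ \|e^\sharp\|_{L^\infty(0,L)}\},\qquad e^\sharp(u)=e(u)-(m-1)e(u-1).$$
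Let $\|\Theta\|$ be the largest norm of a row. Note that $|e(u)|\le(1+u)\|\vartheta\|$.

## 4. Identifiability

### 4.1 Coercivity for nonlinear forces

The regressors $y$ and $v$ are functions of the same path, so they could be collinear. The following condition rules this out.

**Assumption 2.** There is no nonzero row vector $w$ such that $wF$ is affine.

Fix $\Lambda\ge1$. Constants denoted by $C$ may depend on $d$, $F$, the bath, $\Lambda$ and $\omega$. They do not depend on $n,L,T,\Delta,\varepsilon$, the drift $G$, or the initial law.

The proof of coercivity has two ingredients. A local perturbation of the path costs a bounded factor in probability, and one of boundedly many perturbations makes $X_\vartheta$ large.

**Lemma 4.1.** *Let Assumption 1 hold and $0\le s<t$. For a deterministic smooth $\psi$ vanishing on $(-\infty,s]$, define*
$$\eta=\psi^{(m)}-F(q+\psi)+F(q),\qquad \sigma u=\eta'+a_*\eta+b_**\eta+c_*\psi^{(m-1)}+e_**\psi^{(m-1)} .$$
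*For every $M>0$ and every measurable set $A$ of paths on $[0,t]$,*
$$\mathbb P\Big(q+\psi\in A,\ \int_s^t|u|^2\le M\ \Big|\ \mathcal F_s\Big)^2\le e^M\,\mathbb P(q\in A\mid\mathcal F_s).$$

*Proof.* Replacing $q$ by $q+\psi$ replaces $y$ by $y+\eta$. Hence $q+\psi$ is given by (3.4) with $W+\int u$ in place of $W$.

The process $u$ is adapted and vanishes before time $s$. Let $\bar u$ be $u$, switched off once $\int|u|^2$ reaches $M$. Let $\bar q$ be given by (3.4) with $W+\int\bar u$, and put
$$\mathcal D=\exp\Big(-\int_s^t\bar u\cdot dW-\frac12\int_s^t|\bar u|^2\Big).$$
Girsanov's theorem gives $\mathbb E[\mathcal D\,1_{\{\bar q\in A\}}\mid\mathcal F_s]=\mathbb P(q\in A\mid\mathcal F_s)$. Also $\mathbb E[\mathcal D^{-1}\mid\mathcal F_s]\le e^M$. Since $\bar q=q+\psi$ on $[0,t]$ when $\int_s^t|u|^2\le M$, the claim follows from the Cauchy–Schwarz inequality. ∎

**Lemma 4.2.** *Let Assumption 2 hold. For every row $\vartheta$ there are lags $\ell_1,\ell_2\in(0,L)$ with the following property. For $t\ge L+2$ put*
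$$J_t=[0,t]\cap\bigcup_{\ell\in\{0,\ell_1,\ell_2\}}[t-\ell-2,\ t-\ell+2].$$
*There is a deterministic set $\Psi_t$ of at most $C$ smooth functions, with $C^3$ norms at most $C$ and vanishing on $(-\infty,t]\setminus J_t$, such that every path with*
$$\int_{J_t}(|q|^2+|q'|^2)\le96\Lambda\tag{4.1}$$
*satisfies $\displaystyle\max_{\psi\in\Psi_t}|X_\vartheta[q+\psi](t)|\ge C^{-1}n^{-10}\|\vartheta\|$.*

*Proof.* By Assumption 2, every unit row vector $w$ satisfies $w(\nabla F(p)-\nabla F(0))\neq0$ at some point $p$. By compactness, there are points $p_0=0,p_1,\dots,p_k$ and $\lambda>0$ such that every row vector $w$ admits an index $j$ and a unit vector $\mathbf u$ with
$$w\big(\nabla F(p_j)-\nabla F(p_0)\big)\mathbf u\ge\lambda|w|.\tag{4.2}$$
Choose $r_0$ so that $|\nabla F-\nabla F(p_j)|\le\lambda/8$ within distance $3r_0$ of each $p_j$.

Under (4.1), $q$ is bounded by a constant $C_0$ on $J_t$, and is uniformly $\frac12$-Hölder on each of its intervals. Let $\mathcal N$ be a finite $r_0$-net of the ball of radius $C_0+\max_j|p_j|$.

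Let $\tau=\tau_0n^{-2}$, where $\tau_0\le1/8$ is a small constant. Fix $\phi\in C_c^\infty(-1,1)$ with $0\le\phi\le1$ and $\phi=1$ on $[-\frac12,\frac12]$. Define a wide bump and a narrow bump at lag $\ell$:
$$\chi_\ell(s)=\phi(t-s-\ell),\qquad\phi_\ell(s)=\tau^3\phi\Big(\frac{t-s-\ell}\tau\Big).$$
Both are bounded in $C^3$.

Markov's inequality gives $|b'|\le2n^2\|b\|_\infty$ on each cell. So there are a row vector $b_0$ with $|b_0|=\|b\|_\infty$ and an interval $(\ell_1-\tau,\ell_1+\tau)$ inside one cell, on which $|b-b_0|\le4\tau_0|b_0|$. Choose $e_0$ and $\ell_2$ in the same way for $e^\sharp$. Let $\mathcal X$ denote the maximum of $|X_\vartheta[q+\psi](t)|$ over the perturbations used below.

*Step 1: the coefficients $a$ and $b$.* Let $(\ell,w)$ be $(\ell_1,b_0)$ or $(0,a)$, and take $j,\mathbf u$ from (4.2). Put $x\chi_\ell$ and $x\chi_\ell+\phi_\ell\mathbf u$ in $\Psi_t$ for all $x\in\mathcal N$.

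Given the path, pick $x_i\in\mathcal N$ with $|q(t-\ell)+x_i-p_i|\le r_0$ for $i\in\{0,j\}$. If $\tau_0$ is small, then on $[0,t]\cap\operatorname{supp}\phi_\ell$ both $q+x_i\chi_\ell$ and $q+x_i\chi_\ell+\phi_\ell\mathbf u$ stay within $3r_0$ of $p_i$.

For each $i$, take the increment of $X_\vartheta(t)$ between these two paths, and then subtract the two increments. All terms that are affine in the path cancel. What remains gives
$$|a\,g(t)+(b*g)(t)|\le4\mathcal X,\qquad g=\phi_\ell\,\big[(\nabla F(p_j)-\nabla F(p_0))\mathbf u+g_1\big],\quad|g_1|\le\lambda/4 .$$
For $\ell=\ell_1$ we have $g(t)=0$, and $(b*g)(t)\ge\frac\lambda2|b_0|\tau^4$ if $\tau_0$ is small. For $\ell=0$ we have $ag(t)\ge\frac34\lambda|a|\tau^3$ and $|(b*g)(t)|\le C\tau^4\|b\|_\infty$. Therefore
$$\tau^4\|b\|_\infty+\tau^3|a|\le C\mathcal X.\tag{4.3}$$

*Step 2: the coefficients $c$ and $e$.* Add to $\Psi_t$ the zero function and the two functions $\psi$, vanishing in the far past, with
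$$\psi^{(m-1)}=\big(\phi_{\ell_2}-(m-1)\phi_{\ell_2-1}\big)\mathbf u_1\qquad\text{and}\qquad\psi^{(m-1)}=\phi_0\,\mathbf u_2 .$$
Here $\mathbf u_1,\mathbf u_2$ are unit vectors with $e_0\mathbf u_1=|e_0|$ and $c\,\mathbf u_2=|c|$. Both functions vanish on $(-\infty,t]\setminus J_t$.

For both, the change $\eta$ of $y$ satisfies $|\eta(t)|\le C\tau^2$ and $\int_0^t|\eta|\le C\tau^3$. Comparing with $\psi=0$ and using (4.3),
$$\big|c\,\psi^{(m-1)}(t)+(e*\psi^{(m-1)})(t)\big|\le C\mathcal X/\tau .$$
For the first function, $\psi^{(m-1)}(t)=0$ because $\operatorname{dist}(\ell_2,\mathbb Z)\ge\tau$. The convolution equals $\int e^\sharp(u)\mathbf u_1\phi_{\ell_2}(t-u)\,du\ge\frac12\tau^4|e_0|$. For the second function, the left side is at least $\tau^3|c|-\tau^4|e_0|$.

Together with (4.3), these bounds give $\|\vartheta\|\le C\tau^{-5}\mathcal X\le Cn^{10}\mathcal X$. The set $\Psi_t$ has at most $4|\mathcal N|+3$ elements and does not depend on the path. ∎

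**Theorem 4.3 (Coercivity).** *Under Assumptions 1 and 2, there is $C$ such that the following holds whenever $T\ge3$ and $T\ge CnL^2\log T$. Outside an event of probability at most $1/T$, the bound $\mathcal I_T\le\Lambda$ implies*
$$C^{-1}n^{-10}\|\Theta\|\le\|X_\Theta\|_T\le CL^2\|\Theta\|\qquad\text{for all }\Theta\in\mathcal H.\tag{4.4}$$

*Proof.* The upper bound follows from Young's inequality and needs no exceptional event. For the lower bound it is enough to treat rows.

Fix $\vartheta$ with $\|\vartheta\|=1$, and put $H=L+2$. Let $E_t$ be the event (4.1). Let $A_t=\{|X_\vartheta(t)|\ge C^{-1}n^{-10}\}$, with the constant of Lemma 4.2. Both events belong to $\mathcal F_t$.

On $E_t$, the function $\eta$ associated with any $\psi\in\Psi_t$ is supported in $J_t$, and
$$\eta'=\psi^{(m+1)}-\nabla F(q+\psi)(q'+\psi')+\nabla F(q)q'.$$
Thus $\|\eta\|_{H^1(0,t)}\le C$, and Young's inequality gives $\int_0^t|u|^2\le C$. By Lemmas 4.2 and 4.1, summed over $\Psi_t$, there is a constant $k_1\in(0,1]$ with
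$$\mathbb P(A_t\mid\mathcal F_{t-H})\ge k_1\mathbb P(E_t\mid\mathcal F_{t-H})^2\ge k_1\big(\mathbb P(E_t\mid\mathcal F_{t-H})-\tfrac14\big).$$
Hence $Y_t=k_1(1_{E_t}-\frac14)-1_{A_t}$ satisfies $\mathbb E[Y_t\mid\mathcal F_{t-H}]\le0$. It takes values in an interval of length $2$.

Let $N=\lfloor T/H\rfloor-1$ and $I=[H,(N+1)H]$, so that $|I|\ge T/2$. By Hoeffding's lemma,
$$\mathbb E\exp\Big(\nu\sum_{j=1}^NY_{s+jH}\Big)\le e^{N\nu^2/2}\qquad(\nu>0,\ 0\le s\le H).$$
Average over $s$ with Jensen's inequality and take $\nu=k_1/4$. This gives
$$\mathbb P\Big(\int_IY_t\,dt\ge\tfrac{k_1}4|I|\Big)\le e^{-Nk_1^2/32}.$$

If $\mathcal I_T\le\Lambda$, the integral over $t\in I$ of the left side of (4.1) is at most $12\Lambda T$. So $E_t$ fails on a set of measure at most $T/8\le|I|/4$. Outside the exceptional event, $A_t$ therefore holds on a set of measure at least $k_1|I|/4$. Hence $\|X_\vartheta\|_T\ge k_2n^{-10}$ for a constant $k_2>0$.

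Finally, take a net of the unit sphere with mesh $k_2n^{-10}/(2CL^2)$. The dimension is at most $CnL$, so the net has at most $\exp(CnL\log T)$ points. The union of their exceptional events has probability at most $\exp(CnL\log T-T/(CL))$, which is at most $1/T$ under the hypothesis on $T$. The upper bound in (4.4) carries the lower bound from the net to the sphere. ∎

### 4.2 Convergence of the estimator

Define the approximation error
$$\mathcal A_{n,L}=\min_{\Theta\in\mathcal H}\big(\|b-b_*\|_{L^1}+\|e-e_*\|_{L^1}\big).$$
Let $\Omega$ be the event that $\mathcal I_T\le\Lambda$ and (3.1) both hold.

**Theorem 4.4.** *Under the hypotheses of Theorem 4.3,*
$$\mathbb E\Big[1_\Omega\min\big\{1,\|\theta_T-\gamma\|^2_{L^2(\rho)}\big\}\Big]\le Cn^{20}\Big(\frac{nL\log T}T+\mathcal A_{n,L}^2+\Delta+\frac{n^{20}L^4\varepsilon^2}{\Delta^2}\Big).\tag{4.5}$$
*For $\omega=0$ the bound holds with an extra factor $L^4$.*

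*Proof.* We may assume that the right side, without its constant, is small, since otherwise the claim is trivial. We work on $\Omega$ and assume (4.4), at a cost of $1/T$ in the expectation.

*Step 1: normal equations.* Let $\Theta_0\in\mathcal H$ attain $\mathcal A_{n,L}$, with $a=a_*$ and $c=c_*$. Put $\delta=\Theta_T-\Theta_0$. By Young's inequality and (4.4),
$$\|X^\varepsilon_\delta-X_\delta\|_T\le CL^2n^{10}\varepsilon\|X_\delta\|_T\le\tfrac12\|X_\delta\|_T .\tag{4.6}$$
Let $U=X_{\Theta_*}+\zeta$, and let $\bar U(t)$ be its mean over $[t,t+\Delta]$. By (3.3) and the normal equations,
$$\|X^\varepsilon_\delta\|_T^2=-\langle X_\delta^\varepsilon,\ \sigma D_\Delta W+\mathcal R\rangle_T,\tag{4.7}$$
where
$$\mathcal R=D_\Delta(y_\varepsilon-y)+(X^\varepsilon_{\Theta_0}-X_{\Theta_*})-\zeta+(U-\bar U).$$

The first two terms of $\mathcal R$ have norm at most $C(\varepsilon/\Delta+\mathcal A_{n,L})$. Since $\int_L^\infty|b_*|\le\mathcal A_{n,L}$, we have $\mathbb E\|\zeta\|_T^2\le C(L/T+\mathcal A_{n,L}^2)$. For the last term, write
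$$U=\Big(a_*R+\int_0^\infty b_*(s)R(\cdot-s)\,ds\Big)+\big(\gamma(0)v+\gamma'*v\big).$$
By (2.5), increments of the first part over a time $h\le\Delta$ have mean square at most $C\Delta$. The second part has derivative $\gamma(0)v'+\gamma'*v'+\gamma'v(0)$. Its squared $L^2(0,T+1)$ norm is at most $CT$ on $\Omega$, because $|v(0)|^2\le CT$ there. Hence
$$\mathbb E\big[1_\Omega\|\mathcal R\|_T^2\big]\le C\big(\varepsilon^2/\Delta^2+\mathcal A_{n,L}^2+L/T+\Delta\big).\tag{4.8}$$

*Step 2: the martingale term.* Take an Auerbach basis $\Theta^1,\dots,\Theta^K$ of $\mathcal H$, where $K\le CnL$. Thus $\|\Theta^i\|=1$, and $\delta=\sum_i x_i\Theta^i$ with $|x_i|\le\|\delta\|$. Define the adapted processes
$$\bar X_i(s)=\frac1\Delta\int_{[s-\Delta,s]\cap[0,T]}X_{\Theta^i}(t)\,dt .$$
Then $M_i:=T\langle X_{\Theta^i},\sigma D_\Delta W\rangle_T=\int_0^{T+1}\bar X_i^\top\sigma\,dW$. Let $V$ be the quadratic covariation matrix of these integrals, and let $\mathsf N^2=M^\top(I+V)^{-1}M$.

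Integrating $\mathbb E\exp(\nu\cdot M-\frac12\nu^\top V\nu)\le1$ over a standard Gaussian vector $\nu$ gives
$$\mathbb E\big[\det(I+V)^{-1/2}e^{\mathsf N^2/2}\big]\le1 .$$
On $\Omega$ we have $\operatorname{tr}V\le CKTL^4$, so $\log\det(I+V)\le CK\log T$. It follows that $\mathbb E[1_\Omega\mathsf N^2]\le CK\log T$.

Moreover $x^\top Vx\le CT\|X_\delta\|_T^2$, and (4.4) gives $|x|^2\le CKn^{20}\|X_\delta\|_T^2\le CT\|X_\delta\|_T^2$. Thus $|x\cdot M|\le C\,\mathsf N\sqrt T\,\|X_\delta\|_T$. Combining this with (4.6) and (4.7),
$$\|X_\delta\|_T\le C\big(\mathsf N/\sqrt T+\|\mathcal R\|_T+L^2n^{10}\varepsilon\|D_\Delta W\|_T\big).$$
Now use (4.4), (4.8) and $\mathbb E\|D_\Delta W\|_T^2=d/\Delta$. They show that the mean of $\|\delta\|^2$ over our event is bounded by the right side of (4.5).

*Step 3: the kernel.* Let $P_T=z+a+\widehat b$, with $a,b$ taken from $\Theta_T$. By (3.2) and Algorithm 1,
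$$P_T\,(\widehat\theta_T-\widehat\gamma)=(c+\widehat e-c_*-\widehat e_*)-(P_T-P)\widehat\gamma$$
for large $\operatorname{Re}z$. Put $\mathsf d=\|\delta\|+\mathcal A_{n,L}$. On $\operatorname{Re}z\ge\omega$, both the right side and $P_T-P$ are bounded by $C\mathsf d$, while $|P^{-1}|\le C/(1+|z|)$.

If $\mathsf d$ is small, $\widehat\theta_T-\widehat\gamma$ therefore extends analytically to $\operatorname{Re}z>\omega$ and is bounded there by $C\mathsf d/(1+|z|)$. The Paley–Wiener and Plancherel theorems give $\|\theta_T-\gamma\|_{L^2(\rho)}\le C\mathsf d$. If $\mathsf d$ is not small, then $1\le C\mathsf d^2$. This proves (4.5). For $\omega=0$, use $\mathsf d=L^2\|\delta\|+\mathcal A_{n,L}$. ∎

**Corollary 4.5.** *Let $0<\alpha<r/\max\{2,2r+1\}$. There is a choice of $n,L,\Delta$, depending only on $T,r,\alpha$, with the following property. If Assumptions 1 and 2 hold with $\gamma,b_*\in\mathcal S_r$ and the data are exact, then*
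$$T^\alpha\|\theta_T-\gamma\|_{L^2(\rho)}\to0\quad\text{along }T=2^j,$$
*almost surely on the event $\{\sup_{T\ge1}\mathcal I_T<\infty\}$.*

*Proof.* By (3.2), $e_*\in\mathcal S_r$. Jackson's theorem on each cell gives $\mathcal A_{n,L}\le C_k(n^{-k}+L^{-r})$ for every $k$. Choose $\alpha'$ strictly between $\alpha$ and $r/\max\{2,2r+1\}$, and set
$$L=\lceil T^{\alpha'/r}\rceil,\qquad n=\lceil T^\nu\rceil,\qquad\Delta=1/T .$$
For small $\nu>0$ and large $T$, Theorem 4.4 applies, and (4.5) is at most $CT^{21\nu-2\alpha'}\log T$. Take $21\nu<2(\alpha'-\alpha)$, apply the Borel–Cantelli lemma, and let $\Lambda$ run over the integers. ∎

The noise is recovered too. Step 3 shows that $P_T\to P$ on $\operatorname{Re}z\ge\omega$, and $\sigma\sigma^\top$ is the rate of quadratic variation of $y$.

**Remark 4.6.** The exponent $1/2$ cannot be exceeded. Suppose $\gamma\ne0$ and $\mathbb P(\mathcal I_T\le\Lambda)\ge3/4$. Let $\mathbb P'$ be the law for the kernel $(1+T^{-1/2})\gamma$ with the same noise; under (2.2) this also changes the temperature. The proof of Lemma 4.1, with $\sigma u=T^{-1/2}(c_*v+e_**v)$, gives $\mathbb P(A,\ \mathcal I_T\le\Lambda)^2\le C\,\mathbb P'(A)$. Let $A$ be the event that a given estimator is within $\frac12T^{-1/2}\|\gamma\|_{L^2(\rho)}$ of $\gamma$. Then either $\mathbb P(A^c)\ge\frac12$ or $\mathbb P'(A)\ge1/(16C)$.

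### 4.3 Ill-posedness for affine forces

In this subsection $G=\sum_{\xi\in\Xi}G_\xi e^{i\xi t}$ is a real trigonometric polynomial, with $G_\xi\ne0$ and $\Xi$ possibly empty. Two laws on paths over $[0,\infty)$ are *equivalent* if they have the same null sets. Convergence in probability is the same under equivalent laws, so no estimator is consistent for two different kernels with equivalent laws.

**Lemma 4.7.** *Let two baths satisfy Assumption 1 with the same $\sigma$ and with $b_*,\tilde b_*\in\mathcal S_1$. Suppose that, for every path $q$, the difference $X_{\tilde\Theta_*}[q]-X_{\Theta_*}[q]$ is a function in $L^2(0,\infty)$ that depends only on $\mathbf q_0$. Then the two solutions have equivalent laws.*

*Proof.* We have $\mathbb E\int_0^\infty|\zeta|^2\le C\int_0^\infty\big(\int_t^\infty|b_*|\big)^2dt<\infty$, and likewise for $\tilde\zeta$. Absorb the difference of the drifts into $\tilde\zeta$. Both solutions then have the form (3.4), with the same $\Phi$ and an $\mathcal F_0$-measurable transient in $L^2(0,\infty)$.

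Conditionally on $\mathcal F_0$, the Cameron–Martin theorem shows that deleting the transient does not change the null sets. After deletion, the models differ only in the law of $R(0)$. In both it is a nondegenerate Gaussian, independent of $\mathbf q_0$ and of $W|_{[0,\infty)}$. ∎

We first show that Assumption 2 is necessary in Corollary 4.5.

**Proposition 4.8.** *Suppose Assumption 2 fails. For every bath satisfying Assumption 1 with $\gamma,b_*\in\mathcal S_r$, $r\ge1$, there is another such bath with a different kernel and an equivalent law.*

*Proof.* Let $wF(q)=\lambda q+\lambda_0$, where $w\ne0$ and $\lambda$ are row vectors. Choose a real nonzero $\phi\in C_c^\infty(0,1)$ whose transform vanishes at $0$ and on $i\Xi$. Put $\phi_1=\phi$ and $\phi_2=\int_0^\cdot\phi$. Keep $a_*,c_*,\sigma$, and set
$$\tilde b_*=b_*+\epsilon\,\phi\, w^\top w,\qquad\tilde e_*=e_*-\epsilon\, w^\top(\phi'w-\phi_m\lambda).$$
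For small $\epsilon\ne0$, the matrix $\tilde P$ is invertible on $\operatorname{Re}z\ge0$. Define $\tilde\gamma$ by $\widehat{\tilde\gamma}=\tilde P^{-1}(c_*+\widehat{\tilde e}_*)$, so that (3.2) holds. Cramer's rule for $\tilde P/(z+1)$ and the claim in the proof of Lemma 2.3 show that $\tilde\gamma\in\mathcal S_r$. If $\tilde\gamma=\gamma$, then $zw+w\widehat\gamma-z^{1-m}\lambda\equiv0$, which fails for large $z$.

Since $wy=wv'-\lambda q-\lambda_0-wG$, integration by parts gives
$$X_{\tilde\Theta_*}-X_{\Theta_*}=-\epsilon\, w^\top\big[\phi\,wv(0)+(m-1)\phi_2\,\lambda q(0)+\phi*(\lambda_0+wG)\big].$$
This vanishes for $t\ge1$, so Lemma 4.7 applies. ∎

These perturbations generally violate (2.2), so one might expect that relation to restore uniqueness. We now determine exactly when it does. Consider the scalar model with $F=-\mu v$ and $\mu>0$. For $\gamma\in\mathcal K$, let
$$Z(z)=z+\widehat\gamma(z),\qquad f(\xi)=\frac{S(\xi)}{\beta\,|Z(i\xi)+\mu|^2}.$$
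Let $\mathcal Z(\gamma)$ be the multiset of roots of $Z(z)=\mu$ in $\operatorname{Re}z>0$, and let $\kappa(\gamma)$ be their sum. Tildes mark the same objects for a second kernel.

**Theorem 4.9.** *Let $\gamma\in\mathcal K$.*

1. *For $\tilde\gamma\in\mathcal K$, the two laws are equivalent if $\tilde f=f$ and $\tilde Z=Z$ on $i\Xi$. Otherwise they are mutually singular.*
2. *The map $\tilde\gamma\mapsto\mathcal Z(\tilde\gamma)$ is a bijection from $\{\tilde\gamma\in\mathcal K:\tilde f=f\}$ onto the finite conjugation-invariant multisets in $\operatorname{Re}z>0$ with sum $\kappa(\gamma)$. Moreover,*
$$\kappa(\gamma)=\mu+\frac1{4\pi}\int_{\mathbb R}\log\big(1-2\mu\beta f(\xi)\big)\,d\xi .\tag{4.9}$$
3. *If $\mathcal Z(\gamma)$ is empty, one trajectory determines $\gamma$ within $\mathcal K$. Otherwise a continuum of kernels in $\mathcal K$ have laws equivalent to that of $\gamma$.*

*Proof.* The function $\operatorname{Re}\widehat\gamma$ is the Poisson integral of $S/2$. Hence $\operatorname{Re}Z>0$ on $\operatorname{Re}z\ge0$.

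*Part 1.* By Lemma 2.2, $1/(Z+\mu)=\widehat h$ with $h\in\mathcal S_{\exp}$, and
$$v=h\,v(0)+h*(G+R).\tag{4.10}$$
Thus $v$ is a sum of three terms: a stationary ergodic Gaussian process with spectral density $f$, the function $\sum_\xi G_\xi e^{i\xi t}/(Z(i\xi)+\mu)$, and a remainder that is almost surely in $L^2(0,\infty)$. Along $T=2^j$, the time averages of $v(t)e^{-i\xi t}$ for $\xi\in\Xi$, and of $v(t)v(t+s)$ for rational $s\geq 0$, converge almost surely. Their limits determine $Z|_{i\Xi}$ and $f$. This proves the singularity statement.

Suppose now that these data agree. Take $P$ and $\sigma$ from Lemma 2.3, and let $Q=P\,(Z+\mu)$. Then $f=\sigma^2/|Q(i\xi)|^2$. The function $Q$ has no zero in $\operatorname{Re}z\ge0$, and
$$Q=z^2+(a_*+\mu)z+o(|z|).$$
Letting $\xi\to\infty$ gives $\tilde\sigma=\sigma$. So $Q/\tilde Q$ and its reciprocal are bounded, analytic and unimodular on the imaginary axis, and they tend to $1$ at infinity. By the maximum principle $\tilde Q=Q$. In particular $\tilde a_*=a_*$, and $\tilde P=P$ on $i\Xi$.

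For compactly supported paths, $\widehat X_{\Theta_*}=(P-z)\widehat y+P\widehat\gamma\,\widehat v$ and $\widehat y=(z+\mu)\widehat v-v(0)-\widehat G$. Subtracting the two models and using $\tilde Q=Q$,
$$X_{\tilde\Theta_*}-X_{\Theta_*}=(b_*-\tilde b_*)\,v(0)+(b_*-\tilde b_*)*G .$$
By causality this holds for all paths. Since $\tilde P=P$ on $i\Xi$, the last term equals $-\int_t^\infty(b_*-\tilde b_*)(s)G(t-s)\,ds$, which is in $L^2$. Lemma 4.7 gives equivalence.

*Part 2.* Introduce the reflection coefficient $\Gamma=(Z-\mu)/(Z+\mu)$. It is analytic in a half-plane $\operatorname{Re}z>-\epsilon$, and
$$\Gamma=1-\frac{2\mu}z+O(|z|^{-2}),\qquad|\Gamma(i\xi)|^2=1-2\mu\beta f(\xi).\tag{4.11}$$
So it has finitely many zeros in $\operatorname{Re}z\ge0$, and they are invariant under conjugation. Factor it as
$$\Gamma=B\,\Gamma_0,\qquad B(z)=\prod_{z_j\in\mathcal Z(\gamma)}\frac{z-z_j}{z+\bar z_j}.$$
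With $s_3=\sum_j z_j^3$, we have
$$\log B=-\frac{2\kappa}z-\frac{2s_3}{3z^3}+O(|z|^{-5}).\tag{4.12}$$

The function $\Gamma_0$ tends to $1$ at infinity. It has no zero in the open half-plane and only finitely many on the axis. After each boundary zero $i\xi_0$ is divided out by the outer function $(z-i\xi_0)/(z+1)$, it is bounded above and away from zero. Therefore $\log|\Gamma_0|$ is the Poisson integral of $\frac12\log(1-2\mu\beta f)$, and $f$ determines $\Gamma_0$.

For real $x\to\infty$ we have $x\log|\Gamma_0(x)|\to2\kappa-2\mu$. Monotone convergence in the Poisson integral then gives (4.9). Consequently, $\tilde f=f$ implies $\tilde\kappa=\kappa$ and $\tilde\Gamma=\tilde B\,\Gamma_0$. So the map is well defined and injective.

Conversely, let $\tilde B$ be the Blaschke product of any conjugation-invariant multiset with sum $\kappa$. Define
$$\tilde\Gamma=\tilde B\,\Gamma_0,\qquad\tilde Z=\mu\,\frac{1+\tilde\Gamma}{1-\tilde\Gamma}.$$
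On the axis $|\tilde\Gamma|=|\Gamma|<1$, so $|\tilde\Gamma|<1$ throughout $\operatorname{Re}z\ge0$. By (4.11) and (4.12), $1-\tilde\Gamma\sim2\mu/z$, and
$$\tilde Z-Z=\frac{2\mu(\tilde\Gamma-\Gamma)}{(1-\Gamma)(1-\tilde\Gamma)}=\frac{s_3-\tilde s_3}{3\mu z}+O(|z|^{-2}).\tag{4.13}$$
Hence $\tilde Z-z$ is analytic in some half-plane $\operatorname{Re}z>-\epsilon$, is real on the real axis, and has a full expansion in negative powers of $z$. By Lemma 2.2 it is the transform of a real $\tilde\gamma\in\mathcal S_{\exp}$.

From $|\tilde\Gamma|=|\Gamma|<1$ on the axis we obtain $\tilde S>0$ and $\tilde f=f$. Finally, $-2\tilde\gamma'(0)=\lim_{\xi\to\infty}\beta\xi^4\tilde f(\xi)=-2\gamma'(0)>0$. Thus $\tilde\gamma\in\mathcal K$, and it has the prescribed roots.

*Part 3.* If $\kappa=0$, only the empty multiset is allowed in Part 2. So $\gamma$ is the only kernel with spectrum $f$, and time averages recover $f$.

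If $\kappa>0$, define
$$Y=\frac{1+B}{1-B},\qquad Y_0=\Big(z+\sum_{\xi\in\Xi}\frac1{z-i\xi}\Big)^{-1},\qquad B_\lambda=\frac{Y+\lambda Y_0-1}{Y+\lambda Y_0+1}\quad(\lambda>0).$$
Both $Y$ and $Y_0$ are real rational functions, with positive real part in the open half-plane and zero real part on the axis away from their poles. Hence the $B_\lambda$ are distinct real finite Blaschke products.

Since $Y=z/\kappa+O(1)$ and $Y_0=O(1/z)$, we have $B_\lambda=1-2\kappa/z+O(|z|^{-2})$. So the zeros of $B_\lambda$ sum to $\kappa$. Since $Y_0$ vanishes on $i\Xi$, we also have $B_\lambda=B$ there. The kernels that Part 2 associates with the $B_\lambda$ therefore satisfy both conditions of Part 1. ∎

By (4.9), the trajectory itself reveals which case of Part 3 occurs. The ambiguity is unbounded when $G=0$ and $\kappa>0$. Indeed, for the roots $\kappa/2\pm iu$, formula (4.13) gives $\tilde\gamma(0)\to\infty$ as $u\to\infty$.

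### 4.4 When an ensemble is necessary

**Theorem 4.10.** *In the scalar model, let $F\in C^1$ be confining, let $G$ be a trigonometric polynomial, and let $\gamma\in\mathcal K$. One trajectory fails to determine $\gamma$ within $\mathcal K$ if and only if*
$$F'\equiv-\mu\ \text{ is constant}\qquad\text{and}\qquad z+\widehat\gamma(z)=\mu\ \text{ has a root with }\operatorname{Re}z>0 .$$
*In that case the ensemble correlation $\langle v(t)v(0)\rangle$ still determines $\gamma$, provided $v(0)$ is centered with positive finite variance.*

*If $F$ is not affine, then for every $\alpha<1/2$, Algorithm 1 with exact data and a tuning independent of $\gamma$ has error $o(T^{-\alpha})$ almost surely along $T=2^j$.*

*Proof.* Suppose $F$ is not affine. By Lemmas 2.1 and 2.3, Corollary 4.5 applies to every kernel in $\mathcal K$, for every $r$. The set of paths on which $\theta_{2^j}\to\gamma$ then separates $\gamma$ from all other kernels in $\mathcal K$.

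Suppose $F$ is affine. Confinement forces $\mu>0$, and the constant term of $F$ can be moved into $G$. Theorem 4.9 gives the criterion. By (4.10), $\langle v(t)v(0)\rangle=h(t)\langle v(0)^2\rangle$, and $\widehat\gamma=1/\widehat h-z-\mu$. ∎

## 5. Examples

### 5.1 Linear friction

For $\gamma(t)=ke^{-\lambda t}$, the equation $Z=\mu$ becomes $z^2+(\lambda-\mu)z+k-\mu\lambda=0$. One trajectory therefore suffices exactly when
$$\mu\le\min\{\lambda,\ k/\lambda\}.$$

Take $\gamma=4e^{-t}$, $\mu=2$ and $G=0$. The roots $(1\pm i\sqrt7)/2$ have sum $1$. Replacing them by the single root $1$ gives
$$\widehat{\tilde\gamma}(z)=\frac{3z+2}{z^2+2z+2},\qquad\tilde\gamma(t)=e^{-t}(3\cos t-\sin t).$$
One checks directly that both kernels have $\beta f(\xi)=8/|6-\xi^2+3i\xi|^2$. Their total frictions $\int_0^\infty\gamma$ are $4$ and $1$, yet their laws are equivalent. For the force $-2v+\epsilon\sin v$, with any $\epsilon\neq0$, Algorithm 1 tells them apart.

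### 5.2 Double well potential and Duffing drift

The force $F(v)=-v(v^2-4)$ of [LL24] is confining with $p=3$ and is not affine. With or without the drift $G=\frac1{10}\cos t$, one trajectory gives every rate $\alpha<1/2$ for $\gamma\in\mathcal K$. For $\gamma=(1+t)^{-s}$ with $s>1$, it gives every rate $\alpha<(s-1)/\max\{2,2s-1\}$.

### 5.3 An anharmonic trap in an active bath

Let $d=1$, $m=2$, $G=0$ and $F(x)=-kx+F_1(x)$, where $k>0$ and $F_1\in C^1$ is bounded. Let $\gamma$ and the covariance of $R$ be two unrelated elements of $\mathcal K$. Lemma 2.3, applied to the covariance, gives Assumption 1.

The function $z^2+z\widehat\gamma(z)+k$ has no zero in $\operatorname{Re}z\ge0$: it equals $k$ at the origin, and elsewhere its quotient by $z$ has positive real part. So the linear part of the equation has an integrable resolvent, and $\sup_T\mathcal I_T<\infty$ almost surely.

If $F_1$ is not constant, Corollary 4.5 recovers the friction and the noise separately. A passive observer can then detect a violation of (2.2). If $F_1$ is constant, Proposition 4.8 shows that the bath is not identifiable, in agreement with [Net23].

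## 6. Conclusion and future work

Nonlinearity of the force supplies the excitation needed to separate memory from noise, and a single trajectory then suffices at nearly the parametric rate. With linear friction, one trajectory reveals only the modulus of a reflection coefficient and its values at the driving frequencies. An ensemble is needed exactly when that coefficient has a zero in the open right half-plane.

Several questions remain open.

- We assumed that $F$ and $G$ are known. It would be useful to learn them together with the bath.
- Theorem 4.4 tolerates observation error, but convergence requires that error to vanish. A fixed sampling step is not covered, and the powers of $n$ and $L$ are not optimized.
- Our rates require noise of the form (2.5). For smoother noise, Appendix A gives identifiability under superlinear forces, but no rate.

## Appendix A. Power-law kernels with smooth noise

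The double-well experiment of [LL24] uses $\gamma(t)=(1-3t^2)/(1+t^2)^3$. Its spectral density is $\frac\pi2\xi^2e^{-|\xi|}$, so it falls outside Assumption 1. One trajectory nevertheless determines it.

**Theorem A.1.** *In the scalar model, let $F$ be confining with $p>1$, let $G$ be bounded, and let $\gamma$ be integrable. For $s\ge0$, define*
$$V_\pm(s)=\lim_{N\to\infty}\limsup_{T\to\infty}\Big(\frac1{(2N-1)!!\,T}\int_0^T|y(t+s)\pm y(t)|^{2N}dt\Big)^{1/N}.$$
*Almost surely, $\gamma(s)=\frac\beta4\big(V_+(s)-V_-(s)\big)$ for every rational $s\ge0$.*

*Proof.* Put $g_N=((2N-1)!!)^{1/(2N)}$, so that $g_N\ge\sqrt N/C$. By ergodicity, the time-averaged $L^{2N}$ norm of $R(\cdot+s)\pm R$ converges to
$$g_N\sqrt{2(\gamma(0)\pm\gamma(s))/\beta}.$$
By Young's inequality and (2.3), the same norm of $y-R=-\gamma*v$ has limit superior at most $CN^{1/(2p)}$. This is $o(g_N)$ because $p>1$. Minkowski's inequality gives $V_\pm(s)=2(\gamma(0)\pm\gamma(s))/\beta$. ∎
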